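\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\title{The Limits of Local Queries for Actively Learning Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparison queries make active learning of linear separators exponentially cheaper than passive learning, but in three or more dimensions they do so only under assumptions on the data. A question of Kane, Lovett, Moran, and Zhang, taken up by Hopkins, Kane, and Lovett, asks whether some other local query removes these assumptions. We show that none does. Consider any finite set of queries with finitely many answers, each an arbitrary function of the classifier's values on $t$ points. Then linear separators in $\R^3$ have infinite inference dimension, and learning them takes $\Omega(1/(t\varepsilon))$ queries. We assume no regularity of the queries, and they may be chosen with knowledge of $\varepsilon$. The proof rests on a Ramsey theorem for matrices of rank three, which we derive from the structure theory of multiplicative functions. Further, we study queries that also see the coordinates of their points. In $\R^d$, all such queries fail when $t\le d-2$, and semialgebraic ones can give an exponential speed-up if and only if $t\ge d$. With $t=d+2$, a fixed finite set of queries learns every distribution in $\mathrm{poly}(d)\log(1/\varepsilon)$ queries.
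\end{abstract}

\section{Introduction}
Labels are usually the expensive part of a data set, and \textit{active learning} tries to save on them by letting the learner choose which examples the annotator sees. For thresholds on a line, binary search reaches error $\varepsilon$ with $O(\log(1/\varepsilon))$ labels. For linear separators in the plane, there are already distributions that require $\Omega(1/\varepsilon)$ labels, which is no better than passive learning \cite{Dasgupta}.

Kane, Lovett, Moran, and Zhang (KLMZ) \cite{KLMZ} found that a slightly richer question repairs this. If the annotator will say which of two points has the larger value under the hidden affine function, then separators in the plane can be learned with $O(\log(1/\varepsilon))$ queries over every distribution. They also showed that these \textit{comparison queries} fail in $\R^3$. Hopkins, Kane, and Lovett (HKL) \cite{HKL} then recovered an exponential speed-up in all dimensions by assuming concentration and anti-concentration of the distribution.

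This leaves open whether such assumptions are needed, or whether comparison is just the wrong question to ask. KLMZ call a query \textit{$t$-local} if its answer is determined by the classifier's values on $t$ points, and suggest studying relative queries beyond comparisons. HKL \cite[Section 6.1]{HKL} state the resulting problem explicitly: find a simple set of such queries that works for linear separators in $\R^d$ with no assumption on the data. They also ask whether queries on more points are at least stronger than comparisons on average.

We resolve the first problem in the negative, whatever meaning is given to ``simple.'' No finite set of local queries, on any bounded number of points, improves on the passive rate $1/\varepsilon$ in $\R^3$. We then show what is needed in their place: the queries must use the positions of the points, and must involve about $d$ points at once. Finally, we show that on average, semialgebraic queries on three points are essentially no stronger than comparisons.

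\subsection{Background and Related Work}
\subsubsection{Active Learning with Enriched Queries}
Let $H_d$ be the class of affine functions on $\R^d$. Under $h\in H_d$, a point $x$ is labeled positive if $h(x)\ge0$, and negative otherwise. In pool-based PAC learning, an adversary picks $h$ and a distribution $D$. The learner draws unlabeled points from $D$ for free, and may ask for their labels or apply to them queries from a set $Q$. We write $q(\varepsilon,\delta)$ for the least number of queries that suffices, for all $h$ and $D$, to output a hypothesis of error at most $\varepsilon$ with probability $1-\delta$.

KLMZ showed that this quantity is governed by the \textit{inference dimension}, which we recall in Section~\ref{sec:background}. The dependence on $1/\varepsilon$ is logarithmic if the inference dimension is finite, and linear otherwise. The same parameter has since been applied to linear decision trees \cite{KLMsum}, noisy queries \cite{HKLMnoise}, and learning under adversarial injections \cite{EG}. The closest earlier result to ours is KLMZ's lower bound for comparisons in $\R^3$. We are not aware of an earlier lower bound that covers all local queries.

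\subsubsection{Positive Results in Higher Dimensions}
Known exponential speed-ups in $\R^d$ are of two kinds. The first restricts the data, by assuming log-concavity \cite{BL}, a margin or bounded bit complexity \cite{KLMZ}, or concentration and anti-concentration \cite{HKL}. The second lets the learner choose from an infinite family of queries. Examples are labels of synthesized points \cite{Meiser,HKLMpoint}, queries about whole regions \cite{KMT}, and the generalized comparisons $\mathrm{sign}(ah(x)-bh(y))$ of Kane, Lovett, and Moran \cite{KLMgen}. Generalized comparisons are $2$-local, but the learner must hand the annotator real coefficients $a,b$ computed from the data. Our results show that descriptions of unbounded length cannot be avoided.

\subsection{Our Results}
\subsubsection{Notation}
A $t$-local query is applied to a tuple $x_1,\dots,x_t$ of pool points, with repetitions allowed, and has finitely many possible answers. We distinguish two types.
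\begin{enumerate}
\item A \textit{value query} is a function of $h(x_1),\dots,h(x_t)$. These are the local queries of KLMZ.
\item A \textit{coordinate query} is a function of $x_1,\dots,x_t$ and $h(x_1),\dots,h(x_t)$.
\end{enumerate}
These functions are arbitrary, and need not be computable or measurable. A query is \textit{semialgebraic} if its answer is determined by the signs of finitely many real polynomials in its arguments. Label queries are always available. A subscript $d$ in asymptotic notation hides factors that depend only on $d$.

\subsubsection{Value Queries}
Our main result rules out all value queries at once.
\begin{theorem}\label{thm:value}
Let $d\ge3$, and let $Q$ be any finite set of $t$-local value queries. Then $(\R^d,H_d)$ has infinite inference dimension with respect to $Q$, and for every $\varepsilon>0$,
\[
q(\varepsilon,1/2)\ \ge\ \frac{1/\varepsilon-3}{2t}.
\]
This holds even if the answers may also depend on the coefficients of $h$.
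\end{theorem}
The bound does not involve the number of queries in $Q$ or the number of answers. It therefore holds when $Q$ depends on $\varepsilon$, so it applies to any protocol in which the lengths of questions and answers are bounded by a function of $\varepsilon$. Neither hypothesis can be removed: comparisons succeed when $d=2$, and the infinite family of generalized comparisons succeeds for all $d$.

For the average case, HKL bound the probability $g(n)$ that a sample of size $n$ contains no point whose label can be inferred from the rest. They prove $g(n)\le2^{-\Omega_d(n^2)}$ for comparisons, and ask whether $t$-local queries can raise the exponent to about $n^t$. Their candidate for $t=3$ asks whether one point is closer to a second or to a third. We show that no semialgebraic value query on three points achieves this.
\begin{proposition}\label{prop:avg}
Let $d\ge3$, and let $D$ have a density that is bounded away from zero on some ball. Let $Q$ be a finite set of semialgebraic $t$-local value queries, with $t\ge2$. Then the average inference dimension satisfies $g(n)\ge2^{-O(n^t\log n)}$. If $t=3$, then $g(n)\ge2^{-n^{2+o(1)}}$. The implied constants depend on $D$ and $Q$.
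\end{proposition}

\subsubsection{Coordinate Queries}
An annotator who is shown some examples can see their features, so it is natural to let the answers depend on them. This does not help until the number of points is about the dimension.
\begin{theorem}\label{thm:coord}
Let $d\ge2$, and let $Q$ be a finite set of $t$-local coordinate queries. Suppose that either
\begin{enumerate}
\item $t\le d-2$, or
\item $t\le d-1$ and the queries are semialgebraic. In this case they may also depend on the coefficients of $h$.
\end{enumerate}
Then the inference dimension of $(\R^d,H_d)$ is infinite, and $q(\varepsilon,1/2)\ge(1/\varepsilon-3)/(2t)$.
\end{theorem}
At $t=d$ an exponential speed-up appears, and two more points make it polynomial in the dimension.
\begin{theorem}\label{thm:upper}
For every $d\ge2$ there are explicit finite sets of semialgebraic coordinate queries as follows.
\begin{enumerate}
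\item A $d$-local set for which $(\R^d,H_d)$ has inference dimension at most $2\cdot3^d$.
\item A $(d+2)$-local set with which any $n\ge2$ points can be labeled, without error, in an expected $O(d^4\log d\log n)$ queries.
\end{enumerate}
\end{theorem}
\begin{corollary}
For $d\ge2$, some finite set of semialgebraic $t$-local coordinate queries gives $(\R^d,H_d)$ finite inference dimension if and only if $t\ge d$.
\end{corollary}
For $d=2$ the threshold is attained by comparisons. That some locality depending on $d$ suffices is implicit in classical decompositions of hyperplane arrangements \cite{Meiser}; the corollary gives its exact value. Table~\ref{tab} summarizes our bounds. The upper bounds follow by labeling a passive sample of size $\tilde O(d/\varepsilon)$. We leave one entry open.

\begin{table}[h]
\centering
\caption{Distribution-free query complexity $q(\varepsilon,1/2)$ of the best finite $t$-local query set, for $d\ge3$.}\label{tab}
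\small
\begin{tabular}{lllll}
\toprule
 & $t\le d-2$ & $t=d-1$ & $t\in\{d,d+1\}$ & $t\ge d+2$\\
\midrule
Value & $\Omega(\frac1{t\varepsilon})$ & $\Omega(\frac1{t\varepsilon})$ & $\Omega(\frac1{t\varepsilon})$ & $\Omega(\frac1{t\varepsilon})$\\[2pt]
Coordinate, semialgebraic & $\Omega(\frac1{t\varepsilon})$ & $\Omega(\frac1{t\varepsilon})$ & $O_d(\log\frac1\varepsilon)$ & $O(d^4\log d\log\frac d\varepsilon)$\\[2pt]
Coordinate, arbitrary & $\Omega(\frac1{t\varepsilon})$ & open & $O_d(\log\frac1\varepsilon)$ & $O(d^4\log d\log\frac d\varepsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Techniques}
\subsubsection{Lower Bounds: Colorings and Multiplicative Functions}
Like KLMZ, we look for points $x_1,\dots,x_n$ and classifiers $h_0,\dots,h_n$ such that $h_i$ changes the label of $x_i$ and no query avoiding $x_i$ notices. Against comparisons, one fixed configuration does the job. Against arbitrary queries no fixed configuration can, since a query could report enough digits of $h(x)$ to identify the classifier. We therefore view the answers as a finite coloring of value vectors, and seek a matrix $(h_i(x_j))$ of rank three that is negative exactly on the diagonal and whose rows, in absolute value, all have one color.

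We use matrices whose entries are sums of three terms, one of which dominates. If the smaller terms could be ignored, Gallai's theorem applied to the exponents would finish the proof. An arbitrary coloring, however, can react to arbitrarily small corrections. Our main step is to choose the rows at random, so that no multiplicative character can tell the vector of corrections from a vector of independent random integers. Characters that resemble $\chi(u)u^{\ii\tau}$ are nearly constant on both vectors. All others average to zero on both, by a theorem of Frantzikinakis and Host \cite{FH}. The corrections in every row then act as the same smoothing operator, and we apply Gallai's theorem to the smoothed coloring.

The reduction of a coloring problem to multiplicative functions is due to Frantzikinakis and Host. Treating the two kinds of characters separately along a highly divisible progression follows Frantzikinakis, Klurman, and Moreira \cite{FKM}. Those works find monochromatic pairs of integers. We can make $n+1$ vectors monochromatic because each row has its own free parameters.

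For coordinate queries, we add dimensions and apply a shear, after which the coordinates of any few points say nothing useful about the three-dimensional instance.

\subsubsection{Upper Bounds: Minors and Circuits}
The $d$-local bound iterates KLMZ's planar argument: find the point nearest to the boundary, project from it, and recurse. Each projection removes one dimension and adds one point to the queries. For the polynomial bound, we find a barycentric spanner \cite{AK} of a sample in which each point is rescaled by its unknown value. In this basis most values are sums with little cancellation, so coarse information about the terms determines the sign.

\section{Background: Inference Dimension}\label{sec:background}
A set $S$ \textit{infers} $x$ under $h$ if every $h'\in H_d$ that agrees with $h$ on all queries on $S$ gives $x$ the same label as $h$ does.
\begin{definition}[\cite{KLMZ,HKL}]
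The inference dimension is the least $k$ such that, for every $h$, every set $S$ of $k$ points contains a point $x$ inferred by $S\setminus\{x\}$. The average inference dimension $g(n)$ over $D$ is the supremum over $h$ of the probability that $S\sim D^n$ contains no such point.
\end{definition}
\begin{theorem}[\cite{KLMZ}]\label{thm:klmz}
Suppose that the inference dimension is $k$, and that $f$ queries suffice to determine all answers on any $4k$ points. Then any $n$ points can be labeled in an expected $O(f\log n)$ queries.
\end{theorem}
All of our lower bounds construct the following object.
\begin{definition}
A \textit{hidden star} of size $n$ consists of points $x_1,\dots,x_n$ and classifiers $h_0,\dots,h_n$ such that:
\begin{enumerate}
\item $h_i(x_j)<0$ if $i=j$, and $h_i(x_j)>0$ otherwise;
\item for each $i\ge1$, every query on points other than $x_i$ has the same answer under $h_i$ and $h_0$.
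\end{enumerate}
\end{definition}
The next lemma is the lower bound argument of KLMZ.
\begin{lemma}\label{lem:star}
If a set of $t$-local queries has arbitrarily large hidden stars, then the inference dimension is infinite and $q(\varepsilon,1/2)\ge(1/\varepsilon-3)/(2t)$.
\end{lemma}
\begin{proof}
Under $h_0$, no point of a hidden star is inferred by the others, which proves the first claim. For the second, we may assume $\varepsilon<1/3$. Delete points to obtain a hidden star of size $n=\lceil1/\varepsilon\rceil-1$, and let $D$ be uniform on it. Since $1/n>\varepsilon$, the learner must get every label right.

Fix the unlabeled sample and the randomness of a learner that makes at most $q$ queries. Its run on $h_0$ touches at most $tq$ points. If $x_i$ is untouched, the run on $h_i$ is identical, and the common output is right for at most one such $i$. The success probability for a uniform $i\in[n]$ is thus at most $(tq+1)/n$, and so $q\ge(n-2)/(2t)$.
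\end{proof}

\section{Learning with Value Queries}
\subsection{The Worst Case}
Theorem~\ref{thm:value} follows from a Ramsey theorem for linear forms in three variables.
\begin{theorem}\label{thm:ramsey}
For every $n\ge1$ and every finite coloring $\Phi$ of $\Q_{>0}^{n+3}$, there are points $x_1,\dots,x_{n+3}\in\Q^3$, the last three being the standard basis, and rational linear forms $h_0,\dots,h_n$ such that:
\begin{enumerate}
\item $h_i(x_j)<0$ if $i=j$, and $h_i(x_j)>0$ otherwise;
\item the $n+1$ vectors $(|h_i(x_1)|,\dots,|h_i(x_{n+3})|)$ have the same color.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:value}]
Regard $\R^3$ as the first three coordinates of $\R^d$. Color $v\in\Q_{>0}^{n+3}$ by the list of answers to all queries on all tuples of indices from $[n]$, when the values are $v_1,\dots,v_n$ and the nonzero coefficients of the classifier are $v_{n+1},v_{n+2},v_{n+3}$. This is a finite coloring, so Theorem~\ref{thm:ramsey} applies. Since $h_i(x_j)=|h_i(x_j)|$ for $j\ne i$, the points $x_1,\dots,x_n$ and the forms $h_i$ are a hidden star. Now apply Lemma~\ref{lem:star}.
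\end{proof}

We need two known results to prove Theorem~\ref{thm:ramsey}. The first is the finite form of Gallai's theorem.
\begin{fact}[Gallai; see \cite{GRS}]\label{fact:gallai}
For every finite $F\subset\Z^s$ and every $R$, there are a finite set $B\subset\Z^s$ and an integer $k_0$ such that every $R$-coloring of $\Z^s$ is constant on $b+kF$ for some $b\in B$ and $1\le k\le k_0$.
\end{fact}
A completely multiplicative function $\psi$ from the positive integers to the unit circle is \textit{pretentious} if, for some Dirichlet character $\chi$ and some real $\tau$,
\[
\sum_{p\text{ prime}}\frac{1-\mathrm{Re}\big(\psi(p)\overline{\chi(p)}p^{-\ii\tau}\big)}{p}<\infty.
\]
Any other such $\psi$ has mean zero on every infinite arithmetic progression, by Hal\'asz's theorem \cite{Halasz}. Frantzikinakis and Host \cite[Section 2]{FH} proved that its Gowers norms $\|\psi\|_{U^s[N]}$ then tend to $0$ for every $s\ge2$. Together with the generalized von Neumann theorem \cite[Proposition 7.1]{GT}, this gives the following.
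\begin{fact}[\cite{FH,GT}]\label{fact:fh}
Let $\psi_1,\dots,\psi_\ell$ be completely multiplicative functions of modulus one, not all pretentious. Let $L_1,\dots,L_\ell$ be fixed affine forms on $\Z^s$ with integer coefficients, whose linear parts are nonzero and pairwise non-proportional. Let $Y_N\subset[-O(N),O(N)]^s$ be boxes of integer points, with sides of length $\Omega(N)$, on which the forms are positive. Then
\[
\lim_{N\to\infty}\ \E_{y\in Y_N}\prod_j\psi_j(L_j(y))=0 .
\]
\end{fact}

Fix $n$ and a coloring $\Phi$ with $R$ colors. Let $\Gamma=\Q_{>0}^{n+3}$, a group under coordinatewise multiplication. The proof has three steps.

\paragraph{Step 1: A family of configurations.}
For a rational $\lambda>1$, let
\[
p_j=(\lambda^{-2j},\,-\lambda,\,\lambda^{2j})\qquad(1\le j\le n),
\]
and let $p_{n+1},p_{n+2},p_{n+3}$ be the standard basis. For $0\le i\le n$ and $z\in\Z^3$, let $g_{i,z}$ be the linear form with coefficients $(\lambda^{2i}z_1,z_2,\lambda^{-2i}z_3)$. For $j\le n$ we have
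\[
g_{i,z}(p_j)=\lambda^{2(i-j)}z_1-\lambda z_2+\lambda^{2(j-i)}z_3 .
\]
Exactly one term has the largest exponent of $\lambda$, and it is the middle term precisely when $i=j$. For $j>n$ there is only one term. In either case, call the largest exponent $e_{ij}$. Then
\begin{equation}\label{eq:factor}
g_{i,z}(p_j)=\pm\lambda^{e_{ij}}L_{ij}(z),\qquad\text{with the minus sign exactly when }i=j .
\end{equation}
Here $L_{ij}(z)$ is one coordinate of $z$, plus at most two terms $\pm\lambda^{-a}z_s$ in the other coordinates, with $1\le a\le4n$. For fixed $i$, the $n+3$ forms $L_{ij}$ are pairwise non-proportional, because the vectors $p_j$ are.

The vectors $e_i=(e_{ij})_j\in\Z^{n+3}$ do not depend on $\lambda$. Apply Fact~\ref{fact:gallai} to $\{e_0,\dots,e_n\}$ and $R$ to obtain $B$ and $k_0$, and set $W=4nk_0$.

We now introduce three parameters, to be chosen in the order $K,P,N$. Given $K\ge4$, let $m=K!$. Fix a finite set of primes larger than $m^2$ whose reciprocals sum to at least $1$, and draw $P$ from this set with probability proportional to $1/P$. Put
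\[
\rho=P/m,\qquad A=\{u\in\Z:\ N\le u\le(1+1/m)N,\ \ u\equiv1\ (\mathrm{mod}\ m),\ \ P^W\mid u\}.
\]
The set $A$ is an arithmetic progression with difference $mP^W$, and $|A|=\Omega(N)$ for fixed $K$ and $P$. For $1\le k\le k_0$, let $L_i^k(z)$ be the vector $(L_{ij}(z))_j$ obtained with $\lambda=\rho^k$.

Let $z$ be uniform in $A^3$. Each smaller term of $L_{ij}(z)$ is $\pm(m/P)^az_s$ with $1\le a\le W$. It is therefore an integer multiple of $m$, and its absolute value is at most $1.5N/m$. Conditioning on the two non-leading coordinates of $z$ shows:
\begin{itemize}
\item[$(*)$] Each coordinate of $L_i^k(z)$ is distributed as a mixture of uniform distributions on translates $A+w$, where $m\mid w$ and $|w|\le3N/m$.
\end{itemize}
In particular, these coordinates are positive integers, they are at most $2N$, and they are $1$ modulo $m$.

\paragraph{Step 2: Characters cannot detect the corrections.}
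A character of $\Gamma$ has the form $\psi(v)=\prod_j\psi_j(v_j)$, where each $\psi_j$ is completely multiplicative and of modulus one. Define
\[
\delta_{i,k}(\psi)=\big|\E_{z\in A^3}\,\psi(L_i^k(z))-\E_{u\in A^{n+3}}\,\psi(u)\big| .
\]
\begin{lemma}\label{lem:char}
For every character $\psi$ and all $i,k$, we have $\displaystyle\lim_{K\to\infty}\E_P\limsup_{N\to\infty}\delta_{i,k}(\psi)=0$.
\end{lemma}
\begin{proof}
Suppose first that some $\psi_j$ is not pretentious, and fix $K$ and $P$. Write the elements of $A$ as $u_0+mP^Wy$, where $u_0$ does not depend on $N$ and $y$ ranges over an interval. The forms $L_{ij}$ become fixed affine forms with integer coefficients and pairwise non-proportional linear parts. By Fact~\ref{fact:fh}, the first average in $\delta_{i,k}$ tends to $0$. So does the second, by the same fact applied to the coordinate forms.

Now suppose that every $\psi_j$ is pretentious. Fix $j$, let $\chi$ and $\tau$ be as in the definition, and let $K$ be at least the modulus of $\chi$. For primes $p>K$, write $\psi_j(p)=\chi(p)p^{\ii\tau}e^{\ii\theta_p}$ with $|\theta_p|\le\pi$. Then
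\[
\eta_K:=\sum_{p>K}\theta_p^2/p\ \longrightarrow\ 0\quad\text{as }K\to\infty .
\]
Let $u$ be uniform on a translate $A+w$ as in $(*)$. Since $u\equiv1\pmod m$, all prime factors of $u$ exceed $K$, and $\chi(u)=1$. Writing $v_p(u)$ for the exponent of $p$ in $u$, we get
\[
\psi_j(u)=u^{\ii\tau}\exp\Big(\ii\sum_{p>K}v_p(u)\theta_p\Big),\qquad |u^{\ii\tau}-N^{\ii\tau}|\le8|\tau|/m .
\]
We show that the sum is concentrated, by the Tur\'an--Kubilius argument (compare \cite{KMPT,FKM}). Below, $o(1)$ is for $N\to\infty$ with $K$ and $P$ fixed, and is uniform in $w$. For every $r$ coprime to $mP$, we have $\Pr[r\mid u]=1/r+O(1/|A|)$. This has three consequences.
\begin{enumerate}
\item The probability that $p^2\mid u$ for some prime $p\ne P$ is at most $1/K+o(1)$, by a union bound over $K<p\le\sqrt{2N}$. Also $\Pr[P^{W+1}\mid u]\le1/P+o(1)$, since at most one of any $P$ consecutive terms of $A+w$ is divisible by $P^{W+1}$.
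\item The expected sum of $|\theta_p|$ over the primes $p>N^{1/4}$ that divide $u$ is
\[
O_{K,P}\Big(\sum_{N^{1/4}<p\le2N}|\theta_p|/p\Big)=o(1).
\]
This follows from Cauchy--Schwarz, since over this range $\sum1/p=O(1)$ and $\sum\theta_p^2/p=o(1)$.
\item Let $\mathcal P$ be the set of primes in $(K,N^{1/4}]$ other than $P$, and let $Y=\sum_{p\in\mathcal P}\theta_p(\mathbf 1[p\mid u]-1/p)$. Then $\E Y^2\le\eta_K+O(N^{1/2}/|A|)=\eta_K+o(1)$.
\end{enumerate}
Set $\omega_j=N^{\ii\tau}\exp(\ii\sum_{p\in\mathcal P}\theta_p/p)$, which does not depend on $w$. The three estimates give
\[
\E|\psi_j(u)-\omega_j|\ \le\ 8|\tau|/m+4/K+W|\theta_P|+\sqrt{\eta_K}+o(1).
\]
By $(*)$, this bound holds for the $j$th coordinate of $L_i^k(z)$, and it also holds for $u$ uniform in $A$. All factors have modulus one, so both averages in $\delta_{i,k}$ differ from $\prod_j\omega_j$ by at most the sum of these bounds over $j$. Finally, our distribution of $P$ gives $\E_P\theta_P^2\le\eta_K$, and $W$ does not depend on $K$. The lemma follows.
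\end{proof}

\paragraph{Step 3: Smoothing the coloring.}
For a color $c$ and $\sigma\in\Gamma$, define
\[
F_c(\sigma)=\Pr_{u\in A^{n+3}}[\Phi(\sigma u)=c],\qquad F_c^{i,k}(\sigma)=\Pr_{z\in A^3}[\Phi(\sigma L_i^k(z))=c].
\]
\begin{proof}[Proof of Theorem~\ref{thm:ramsey}]
Since $\Gamma$ is abelian, there is a translation-invariant mean $\mathfrak m$ on its bounded functions. Let $f_c$ be the indicator of color $c$. The function $\gamma\mapsto\mathfrak m_\sigma[f_c(\sigma\gamma)f_c(\sigma)]$ is positive definite. By Bochner's theorem it equals $\int\psi(\gamma)\,d\mu_c(\psi)$ for a finite Borel measure $\mu_c$ on the characters of $\Gamma$. This measure does not depend on $K$, $P$ or $N$. Expanding the squares gives
\[
\mathcal E:=\sum_{c,i,k}\mathfrak m\big[(F_c^{i,k}-F_c)^2\big]=\sum_{c,i,k}\int\delta_{i,k}(\psi)^2\,d\mu_c(\psi).
\]
Each $\delta_{i,k}$ is continuous in $\psi$ and at most $2$. We apply the reverse Fatou lemma in $N$, and then Lemma~\ref{lem:char} with dominated convergence in $K$. This shows that $\E_P\limsup_N\mathcal E\to0$. We can therefore fix $K,P,N$ with $\mathcal E<1/(|B|R^2)$.

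For $a\in\Z^{n+3}$, write $\rho^a=(\rho^{a_j})_j\in\Gamma$. By invariance, the function
\[
\sigma\ \longmapsto\ \sum_{b\in B}\sum_{c,i,k}(F_c^{i,k}-F_c)^2(\sigma\rho^{b+ke_i})
\]
has mean $|B|\mathcal E<1/R^2$. Fix a $\sigma$ at which it is less than $1/R^2$.

The functions $F_c$ sum to $1$, so we may give each $a\in\Z^{n+3}$ a color $c$ with $F_c(\sigma\rho^a)\ge1/R$. By the choice of $B$ and $k_0$, there are $b\in B$, $k\le k_0$ and $c$ such that $F_c(\sigma\rho^{b+ke_i})\ge1/R$ for all $i$. By the choice of $\sigma$, it follows that $F_c^{i,k}(\sigma\rho^{b+ke_i})>0$ for all $i$. Thus for each $i$ there is $z^{(i)}\in A^3$ with
\[
\Phi\big(\sigma\rho^{b+ke_i}L_i^k(z^{(i)})\big)=c .
\]
Take $\lambda=\rho^k$, $x_j=\sigma_j\rho^{b_j}p_j$ and $h_i=g_{i,z^{(i)}}$. By \eqref{eq:factor} the signs are as required, and the vector in the last display is $(|h_i(x_j)|)_j$. Finally, rescale the three coordinate axes so that $x_{n+1},x_{n+2},x_{n+3}$ become the standard basis, and rescale the forms inversely. This changes no value $h_i(x_j)$.
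\end{proof}

\subsection{The Average Case}
For semialgebraic queries, we can use KLMZ's rescaled moment curve and bound the scales that are needed. This shows that hidden stars occur with noticeable probability.
\begin{proof}[Proof of Proposition~\ref{prop:avg}]
After identifying repeated arguments, all answers are determined by the signs of finitely many nonzero polynomials in the values of at most $t$ distinct points. Let $\Delta\ge1$ bound their degrees. We first find integers $1\le u_1,\dots,u_n\le L$ such that
\begin{equation}\label{eq:free}
a_1u_{j_1}+\dots+a_tu_{j_t}\ne0
\end{equation}
for all distinct $j_1,\dots,j_t$ and all nonzero $a\in\Z^t$ with $\|a\|_\infty\le\Delta$. When the $u_j$ are chosen one at a time, each must avoid $O(n^{t-1})$ values, so $L=O(n^{t-1})$ suffices.

For $t=3$ we use Behrend's construction \cite{Behrend}. Consider the integers whose digits in base $2\Delta s$ are less than $s$ and form a vector on one fixed sphere. With the usual choice of parameters, this gives $n$ positive integers up to $L_0=n^{1+o(1)}$ with no solution of $\alpha x+\beta y=(\alpha+\beta)z$ in distinct elements, for any $1\le\alpha,\beta\le\Delta$. This is \eqref{eq:free} for all $a$ whose entries sum to zero. Adding $4\Delta L_0$ to every element handles all other $a$. Hence $L=n^{1+o(1)}$ suffices.

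Translate so that the ball is centered at the origin. Let $\sigma_j=n^{-Cu_j}$ for a large constant $C$, and let $h_i$ be the linear form with coefficients $(i^2-\frac12,-2i,1,0,\dots,0)$. Its value at $\sigma_j(1,j,j^2,0,\dots,0)$ is $\sigma_j((i-j)^2-\frac12)$. Suppose that each $x_j$ lies within distance $\sigma_j/(12n^2)$ of this point. Then $h_j(x_j)<0$, while $h_i(x_j)/\sigma_j\in[1/4,n^2]$ for $i\ne j$.

By \eqref{eq:free}, any two monomials of one of our polynomials differ by a factor of at least $n^C$ when evaluated at the $\sigma_j$. Replacing $\sigma_j$ by $h_i(x_j)$, for $j\ne i$, changes each monomial by a factor $n^{\pm O(\Delta)}$. For large $C$ and $n$, the same monomial therefore decides the sign for every $i$ outside the queried tuple. So $x_1,\dots,x_n$ form a hidden star, and none of them is inferred under $h_0$. A sample from $D^n$ falls in these $n$ balls with probability at least $\prod_j\Omega((\sigma_j/n^2)^d)\ge2^{-O(nL\log n)}$.
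\end{proof}

\section{Learning with Coordinate Queries}
\subsection{Lower Bounds}
By Lemma~\ref{lem:star}, it suffices to construct hidden stars. We begin with arbitrary queries, for which a second use of Gallai's theorem makes the answers insensitive to the coordinates.
\begin{theorem}[Restatement of Theorem~\ref{thm:coord}, part 1]
For $d\ge3$, every finite set of $(d-2)$-local coordinate queries has arbitrarily large hidden stars in $\R^d$.
\end{theorem}
\begin{proof}
Let $t=d-2$ and $n\ge t$. Let $R$ bound the number of possible lists of answers to all queries on $n$ points. Theorem~\ref{thm:ramsey}, with the last three coordinates ignored, provides for each $R$-coloring of $\Q_{>0}^n$ a configuration of points $y_1,\dots,y_n\in\Q^3$ and forms $g_0,\dots,g_n$. The space of $R$-colorings is compact, and each configuration works for an open set of them. Hence a finite family $\mathcal F$ of configurations serves all $R$-colorings. Let $V$ be the finite set of values $g_i(y_j)$ that occur in $\mathcal F$.

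Let $\Lambda_j=(1,j,\dots,j^{t-1})^T$. For a matrix $M\in\Q^{3\times t}$, define
\[
x_j(M)=(j,\dots,j^{t-1},\,M\Lambda_j)\in\R^{t-1}\times\R^3=\R^d .
\]
Color $M$ by the table of answers to all queries on $x_1(M),\dots,x_n(M)$, for all assignments of values from $V$ to these points. This is a finite coloring. Any $t$ of the $\Lambda_j$ are linearly independent. So for each configuration in $\mathcal F$ and each $t$-element set $J\subseteq[n]$, there is a rational matrix $E$ with $E\Lambda_j=y_j$ for all $j\in J$. There are finitely many such $E$. By Fact~\ref{fact:gallai}, after clearing denominators, there are $M$ and $k>0$ such that $M$ and all the matrices $M+kE$ have the same color.

Now color $v\in\Q_{>0}^n$ by the list of answers on the points $x_j(M)$ with values $v_j$. Choose a configuration in $\mathcal F$ that serves this $R$-coloring, and set
\[
x_j=(j,\dots,j^{t-1},\,M\Lambda_j+ky_j),\qquad h_i(w,y)=\tfrac1k\,g_i\big(y-M(1,w)^T\big).
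\]
Then $h_i(x_j)=g_i(y_j)$, so the signs are correct. Consider a query that avoids $x_i$, and let $J$ be a $t$-element set containing its indices. For $j\in J$ we have $x_j=x_j(M+kE)$, with $E$ as above. Replacing these points by $x_j(M)$, while keeping their values, changes the answer under neither $h_i$ nor $h_0$. After this replacement the two answers agree, by the choice of configuration.
\end{proof}

For semialgebraic queries we can save one more dimension. We work with infinitely large parameters, as in Erickson's adversary arguments \cite{Erickson}. Call a finite sequence in an ordered field containing $\R$ \textit{rapid} if each term exceeds every element of the field generated over $\R$ by the earlier terms. A field of rational functions can be ordered so that its variables form a rapid sequence. We use three properties.
\begin{enumerate}
\item[(R1)] A real rational function has the same sign at all rapid sequences. Indeed, a nonzero polynomial has the sign of its leading coefficient in the last variable, and we may induct.
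\item[(R2)] A sequence stays rapid if we delete terms, or if we replace each term $\xi$ by $a\xi+b$, where $a>0$ and $a,b$ lie in the field generated by the earlier terms.
\item[(R3)] The signs of finitely many rational functions at a rapid sequence are also attained at a real point. To find it, choose the variables in order, each sufficiently large.
\end{enumerate}

\begin{theorem}[Restatement of Theorem~\ref{thm:coord}, part 2]
For $d\ge2$, every finite set of semialgebraic queries in the arguments $(h,x_1,\dots,x_{d-1})$ has arbitrarily large hidden stars in $\R^d$.
\end{theorem}
\begin{proof}
Let $n\ge d$. Take a rapid sequence consisting of $\sigma_1,\dots,\sigma_n,\kappa,\alpha,\beta,\gamma$, followed by the entries of a $3\times(d-2)$ matrix $M$. Let $\Lambda_j=(1,j,\dots,j^{d-3})^T$, which is empty if $d=2$. Put
\[
G=\begin{pmatrix}\kappa&0&0\\ \alpha&1&0\\ \gamma&\beta&1\end{pmatrix},\qquad y_j=\sigma_jG(1,j,j^2)^T+M\Lambda_j,\qquad v_j=(\Lambda_j,y_j).
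\]
Define linear forms in $d+1$ variables by
\[
h_i(\Lambda,y)=b^{(i)}(y-M\Lambda),\qquad b^{(i)}=(i^2-\tfrac12,\,-2i,\,1)\,G^{-1}.
\]
Then $h_i(v_j)=\sigma_j((i-j)^2-\frac12)$, which has the required sign. The first coordinate of $v_j$ is $1$ if $d\ge3$, and $\kappa\sigma_j>0$ if $d=2$. Dividing by it gives a vector $(1,x_j)$, and we regard $h_i$ as the affine function $x\mapsto h_i(1,x)$.

Fix a set $J\subseteq[n]$ of size $d-1$, and an index $i\in\{0,\dots,n\}\setminus J$. We will write $h_i$ and $(x_j)_{j\in J}$ as rational functions of a rapid sequence, using functions that do not depend on $i$. By (R1), all queries on $J$ then have the same answers under $h_i$ and $h_0$. By (R3), this gives a hidden star over the reals.

Let $j^*=\max J$. The vectors $\Lambda_j$ with $j\in J\setminus\{j^*\}$ form a basis, so there are reals $c_j$ with $c_{j^*}=1$ and $\sum_{j\in J}c_j\Lambda_j=0$. Let
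\[
\mu=\sum_{j\in J}c_j\sigma_j(1,j,j^2)^T,\qquad z=\sum_{j\in J}c_jy_j=G\mu .
\]
Note that $\mu_1>0$, since $\sigma_{j^*}$ dominates the sum. Let $M'$ be the matrix with $M'\Lambda_j=y_j$ for $j\in J\setminus\{j^*\}$. Write $f_j=h_i(v_j)$ and $b=b^{(i)}$. Then $b_3=1$, and
\[
z_1=\mu_1\kappa,\qquad z_2=\mu_1\alpha+\mu_2,\qquad -b_2=\beta+2i,\qquad z_3=\mu_1\gamma+\mu_2\beta+\mu_3 .
\]
Moreover, $f_j$ is a positive real multiple of $\sigma_j$ for $j\in J$, and the entries of $M'-M$ are polynomials in $\sigma,\kappa,\alpha,\beta,\gamma$. By (R2), the sequence
\[
\big((f_j)_{j\in J},\ z_1,\ z_2,\ -b_2,\ z_3,\ M'\big)
\]
is rapid. From it we recover
\[
y_j=M'\Lambda_j\ \ (j\ne j^*),\qquad y_{j^*}=z-\sum_{j\ne j^*}c_jy_j,\qquad b_1=\frac{\sum_jc_jf_j-b_2z_2-z_3}{z_1},
\]
where $j$ ranges over $J$, and the last formula uses $\sum_jc_jf_j=h_i(0,z)=bz$. The remaining $d-2$ coefficients of $h_i$ are determined by the linear equations $h_i(\Lambda_j,y_j)=f_j$ for $j\in J\setminus\{j^*\}$. None of these formulas involves $i$.
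\end{proof}

\subsection{Upper Bounds}
Our first query set extends labels and comparisons to more points.
\begin{definition}
An \textit{orientation query} on $s\le d$ points returns the sign, in $\{-,0,+\}$, of a specified $s\times s$ minor of the $(d+2)\times s$ matrix with columns $(1,x_j,h(x_j))$.
\end{definition}
A label is read from the $1\times1$ minor in the last row, and a comparison from the $2\times2$ minor in the first and last rows.
\begin{lemma}\label{lem:wrap}
Let $r\ge2$, let $g$ be a linear form on $\R^r$, and let $v_1,v_2,\dots$ be a list of at least $3^r-1$ vectors with $g(v_i)\ge0$. Then some index $j$ has the following property. If $g'$ is a linear form, and the matrices with columns $(v_i,g(v_i))_{i\ne j}$ and $(v_i,g'(v_i))_{i\ne j}$ have the same signs on all minors of size at most $r-1$, then $g'(v_j)\ge0$.
\end{lemma}
\begin{proof}
Keep $3^{r-1}$ vectors whose first coordinates have the same sign in $\{-,0,+\}$. If $r=2$, one of these three vectors is a nonnegative combination of the other two. The $1\times1$ minors show that $g'$ is nonnegative on those two, and we are done.

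Let $r\ge3$. If the common sign is $0$, delete the first coordinate and apply induction. Otherwise, scale the vectors by positive numbers so that their first coordinates are all $1$ or all $-1$. This changes the sign of no minor. Let $v_*$ minimize $g$ among them. The $3^{r-1}-1$ differences $v_i-v_*$ lie in a copy of $\R^{r-1}$, and $g$ is nonnegative on them. Induction supplies an index $j$.

By column operations, a minor of size $s$ formed from the differences equals, up to a fixed sign, a minor of size $s+1$ of the original matrix that also uses the first row and the column of $v_*$. So any $g'$ as in the statement satisfies the hypothesis for the differences, and $g'(v_j)\ge g'(v_*)\ge0$.
\end{proof}
\begin{theorem}[Restatement of Theorem~\ref{thm:upper}, part 1]
With orientation queries, $(\R^d,H_d)$ has inference dimension at most $2\cdot3^d$.
\end{theorem}
\begin{proof}
Among $2\cdot3^d$ points, $3^d$ share a label. Suppose that it is positive, and let $x_*$ minimize $h$ among these points. Apply Lemma~\ref{lem:wrap} to the differences $x_i-x_*\in\R^d$ and the linear part of $h$, obtaining an index $j$. By the same column operations, the signs of the relevant minors are given by orientation queries on at most $d$ points other than $x_j$. Any $h'$ with the same answers therefore has $h'(x_j)\ge h'(x_*)\ge0$. If the label is negative, the same argument applied to $-h$ gives $h'(x_j)\le h'(x_*)<0$.
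\end{proof}
By Theorem~\ref{thm:klmz}, orientation queries label any $n$ points in an expected $O_d(\log n)$ queries.

To obtain a polynomial dependence on $d$, put $r=d+1$, identify each point $x$ with $(1,x)\in\R^r$, and regard $h$ as a linear form. A \textit{circuit} is a minimal linearly dependent set. It has at most $d+2$ members, and its dependency $\sum_vc_vv=0$ is unique up to scaling.
\begin{definition}
A \textit{circuit query} takes a circuit, two of its members $v,v'$, and a number $\theta\in\{\frac1{2r},\frac2{2r},\dots,1\}$. It returns the sign of $|c_vh(v)|-\theta|c_{v'}h(v')|$. We also allow queries for the sign of $h(v)$ in $\{-,0,+\}$.
\end{definition}
Once the signs of the values are known, these are generalized comparisons in the sense of \cite{KLMgen}. Their coefficients are read off from the queried points, so there are only finitely many types of query.
\begin{theorem}[Restatement of Theorem~\ref{thm:upper}, part 2]
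Circuit queries label any $n\ge2$ points without error, in an expected $O(d^4\log d\log n)$ queries.
\end{theorem}
\begin{proof}
Let $U$ be the set of unlabeled points. We describe a round of $O(r^4\log r)$ queries that labels a quarter of $U$ with probability at least $1/2$. An expected $O(\log n)$ rounds then suffice.

\medskip\noindent\textbf{Step 1: Find a basis.}
Draw $20r$ independent uniform points of $U$ and query their signs. Among those with $h(v)=0$, choose a basis $Z$ of their span. For the others, write $\bar v=v/h(v)$. We find among them a basis $B$ of their span such that each of them, written as $v=\sum_{b\in B}c_b(v)b$, satisfies
\begin{equation}\label{eq:spanner}
|c_b(v)h(b)|\le2|h(v)|\quad\text{for all }b\in B.
\end{equation}
Equivalently, $\bar v$ has coefficients of absolute value at most $2$ in the basis $(\bar b)_{b\in B}$. With $O(r)$ queries on the circuit contained in $B\cup\{v\}$, we can test \eqref{eq:spanner} and find the largest coefficient.

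We insert the points one at a time, maintaining \eqref{eq:spanner}. A point outside the current span is added to $B$. A point $v$ that violates \eqref{eq:spanner} replaces the element $b$ that has the largest coefficient. In the new basis $\bar b$ has coefficients at most $1$, so all inserted points have coefficients at most $4$. By Hadamard's inequality, no basis of normalized inserted points has volume more than $(4\sqrt r)^r$ times the current one. Now, as long as some inserted point violates \eqref{eq:spanner}, we exchange it in the same way. Each exchange more than doubles the volume, so there are $O(r\log r)$ of them. Searching for a violation costs $O(r^2)$ queries. Over all insertions the cost is $O(r^4\log r)$.

Call $v\in U$ \textit{covered} if $v\in\mathrm{span}(Z)$, or if $v\in\mathrm{span}(B)$, $h(v)\ne0$ and \eqref{eq:spanner} holds. Every sampled point is covered, and for fixed $h$ the covered set is determined by at most $2r$ sampled points. We apply the sample compression argument \cite{LW}. For a fixed choice of at most $2r$ positions in the sample, the probability that they cover less than half of $U$, yet cover all other sampled points, is at most $2^{-18r}$. There are at most $(10e)^{2r}$ choices. Hence half of $U$ is covered with probability at least $1/2$.

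\medskip\noindent\textbf{Step 2: Estimate ratios.}
Fix distinct $b,b'\in B$. For each $v\in U\cap\mathrm{span}(B)$ with $c_b(v)c_{b'}(v)\ne0$ and each $\theta$, a circuit query compares the unknown number $|h(b)/h(b')|$ with the known threshold $\theta|c_{b'}(v)/c_b(v)|$. There are at most $2r|U|$ such comparisons. After $O(\log r)$ steps of binary search, at most $|U|/(4r^2)$ remain undecided. Doing this for all ordered pairs costs $O(r^2\log r)$ queries, and leaves at most $|U|/4$ points with an undecided comparison.

\medskip\noindent\textbf{Step 3: Infer.}
Points in $\mathrm{span}(Z)$ have value $0$, and we label them. Suppose that $v\in\mathrm{span}(B)$ has no undecided comparison. Then we know an element $b^*$ that maximizes $|c_b(v)h(b)|$. In the sum
\[
\frac{h(v)}{|c_{b^*}(v)h(b^*)|}=\sum_{b\in B}\frac{c_b(v)h(b)}{|c_{b^*}(v)h(b^*)|},
\]
we know the term of $b^*$ exactly, and every other term to within an interval of length $1/(2r)$. So the sum lies in a known interval of length less than $1/2$. We label $v$ whenever this interval excludes $0$, which never causes an error. If \eqref{eq:spanner} holds, the sum has absolute value at least $1/2$, and $v$ is labeled. Thus at most $|U|/4$ covered points remain unlabeled, as required.
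\end{proof}

\section{Further Directions}
\subsection{The Remaining Case}
We have not determined whether a finite set of $(d-1)$-local coordinate queries that is not semialgebraic can have finite inference dimension in $\R^d$. Our lower bounds for arbitrary queries also allow the answer to depend on the coordinates of the points or on the coefficients of $h$, but not on both. Does the threshold $t=d$ hold with no restriction at all?

\subsection{The Size of Hard Instances}
Theorem~\ref{thm:ramsey} produces rational points, but our proof gives no useful bound on their bit complexity. KLMZ's bound for comparisons is nearly linear in the bit complexity of the data. Theorem~\ref{thm:value} shows that no finite set of value queries removes this dependence, and it would be interesting to know how slowly it can grow.

\subsection{Average Inference Dimension for Larger $t$}
For $t\ge4$, Proposition~\ref{prop:avg} leaves room for an exponent between $n^2$ and about $n^t$. Its proof suggests comparing products, such as $h(x_1)h(x_2)$ against $h(x_3)h(x_4)$. For this query, condition \eqref{eq:free} forces $L=\Omega(n^2)$, so Behrend's construction no longer applies. We do not know whether the query does better than comparisons.

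\end{document}
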